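# Endogenous Heteroskedasticity Replaces the Exclusion Restriction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Endogenous heteroskedasticity, the dependence of the error scale on an endogenous regressor, is known as a reason why two-stage least squares fails. This paper shows that it can also make the exclusion restriction unnecessary. We study a triangular model with a location–scale first stage, an outcome that is increasing in a scalar error, and an instrument with an unknown additive direct effect. With a continuous instrument of arbitrarily short range, the whole model is nonparametrically identified except in exactly two cases. One is an exponential skedastic function with an instrument that shifts the regressor. The other is a power skedastic function with an instrument that rescales it. For location–scale outcomes and a discrete shift instrument, three values identify the direct effect outside an explicit exceptional class, and two values never do. In the linear model a binary instrument suffices, even if it also enters the skedastic function. For that model we give a closed-form, asymptotically normal estimator.

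## 1 Introduction

This paper asks whether an instrument still has to be excluded from the outcome equation when heteroskedasticity is endogenous. Alejo, Galvao, Martinez-Iriarte and Montes-Rojas (2024), henceforth AGMM, study a linear model with structural error $g(D)\varepsilon$ and first-stage error $h(Z)V$, where $D$ is the endogenous regressor and $Z$ is an excluded instrument. They show that $g$ biases two-stage least squares (2SLS), and they remove the bias with a control function (CF). In a footnote they set their problem apart from those in which heteroskedasticity helps identification. We show that it helps in their model too.

The reason is as follows. Suppose $Z$ has an additive direct effect on the outcome $Y$. Such an effect leaves the dispersion of $Y$ unchanged, so varying $Z$ at fixed $V$ still reveals how $g$ changes. Varying $Z$ at fixed $D$ moves $Y$ through the direct effect and through selection. The selection term is multiplied by $g(D)$ and the direct effect is not, so the two can usually be separated.

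We determine exactly when they can. Theorem 1 allows any outcome equation that is increasing in a scalar error, and finds that identification fails in only two families. Their skedastic functions are the textbook exponential and power forms of Harvey (1976) and Park (1966). Homoskedasticity is a member of both. Theorem 2 gives the classification for discrete instruments, using Deny's theorem on positive harmonic functions. Theorem 3 treats the linear model with no restriction on how $Z$ enters either the location or the scale of the outcome. Theorem 4 provides $\sqrt n$ inference in that model without parametric forms for the skedastic function or the CF.

Earlier work on endogenous heteroskedasticity maintains exclusion. This includes Florens, Heckman, Meghir and Vytlacil (2008), Abrevaya and Xu (2023), and AGMM. Our estimator borrows from Abrevaya and Xu the idea of learning the scale from second moments and then dividing by it. Torgovitsky (2015) and D'Haultfœuille and Février (2015) identify our nonseparable model when the direct effect is known to be zero. We follow them in working with compositions of conditional distribution functions.

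Several literatures dispense with exclusion. Rigobon (2003), Klein and Vella (2010), Lewbel (2012) and Liu et al. (2023) use variances that depend on *exogenous* variables, in models with a linear effect. Kolesár and Plagborg-Møller (2024) show how much the Rigobon–Lewbel approach depends on that linearity. Escanciano, Jacho-Chávez and Lewbel (2016) and Gao and Wang (2023) use a nonlinear first stage. Tian and Zhi (2026) derive moment inequalities from distributional shifts.

The closest nonparametric work is D'Haultfœuille, Hoderlein and Sasaki (2024). They allow richer heterogeneity than we do, and rely on local irrelevance, that is, on a quantile of $D$ that the instrument does not move. Our results cover the first stage $D=Z\pi_1+V$, which is linear, homoskedastic and nowhere locally irrelevant. They do so with an unrestricted average response and an outcome scale that does not involve $Z$.

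Section 2 sets out the model and Section 3 states the identification results. Section 4 applies them to two examples from AGMM. Section 5 covers estimation and inference, and Section 6 concludes. Proofs are in the Appendix.

## 2 A triangular model with an included instrument

### 2.1 Model

The model is

$$Y=\beta(Z)+G(D,\varepsilon),\tag{1}$$

$$D=m(Z)+h(Z)V=:q(Z,V).\tag{2}$$

All functions are unknown. Exclusion is the restriction $\beta\equiv0$, which we do not impose. Other covariates can be conditioned on throughout. The leading case is the location–scale outcome

$$G(d,e)=\mu(d)+g(d)e,\qquad g>0.\tag{3}$$

AGMM take $\mu$ and $m$ linear and $\beta\equiv0$.

**Assumption 1.** $V$ is independent of $Z$, $E[V]=0$, $E[V^2]=1$, and $h>0$. The variable $V$ takes values in an open interval $\mathcal V$, every nonempty open subset of which has positive probability.

Thus $m$, $h$ and $V$ are identified. Let $\mathcal Z$ be the range of $Z$, fix $z_0\in\mathcal Z$, and put $\mathcal D=q(\mathcal Z\times\mathcal V)$.

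**Assumption 2.** (i) $(\varepsilon,V)$ is independent of $Z$. (ii) $\beta$ is continuous and $\beta(z_0)=0$. (iii) $G$ is continuous on $\mathcal D\times\mathbb R$, and each $G_d:=G(d,\cdot)$ is an increasing bijection of $\mathbb R$. (iv) $F_v(e):=P[\varepsilon\le e\mid V=v]$ is jointly continuous and strictly increasing in $e$.

A *structure* is a triple $(\beta,G,F)$ satisfying Assumption 2. Two structures are *equivalent* if they generate the same distribution of $(Y,D,Z)$. A *relabeling* replaces $\varepsilon$ by $K(\varepsilon)$ and $G_d$ by $G_d\circ K^{-1}$, for an increasing bijection $K$.

A structure is *identified* if every equivalent structure is a relabeling of it. The data then determine $\beta$ and the joint distribution of all potential outcomes $\beta(z)+G(d,\varepsilon)$.

### 2.2 Motivation: what the conditional variance adds

**Example 1.** Let $D=Z\pi_1+V$ with $\pi_1\ne0$, and let

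$$Y=D\alpha_1+Z\beta_1+(1+\delta D^2)\varepsilon,\qquad\delta\ge0.$$

Suppose $(\varepsilon,V)$ is standard bivariate normal with correlation $\varrho\in(-1,1)$. Then $E[Y\mid D,V]=c_1D+c_2V+c_3D^2V$, where

$$c_1=\alpha_1+\beta_1/\pi_1,\qquad c_2=\varrho-\beta_1/\pi_1,\qquad c_3=\varrho\delta.$$

The augmented CF regression reports $c_1$, which is biased by the direct effect. Its three coefficients cannot determine four parameters. However, the conditional standard deviation of $Y$ is proportional to $1+\delta D^2$, which identifies $\delta$. If $\delta>0$, then

$$\alpha_1=c_1+c_2-c_3/\delta.$$

The next section shows that this does not depend on normality or on the functional forms.

## 3 Identification without exclusion

### 3.1 A continuous instrument

**Assumption 3.** $\mathcal Z$ is an open interval, every nonempty open subset of which has positive probability. The functions $m$ and $h$ are $C^3$, and $(m'(z),h'(z))\neq(0,0)$ for all $z$.

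The interval may be arbitrarily short. The first result shows that identification can fail only for location–scale outcomes.

**Lemma 1.** *Under Assumptions 1–3, a structure is not identified if and only if both of the following hold.*

*(i) $G(d,e)=\mu(d)+g(d)\phi(e)$, with $g>0$ and $\phi$ an increasing bijection.*

*(ii) There are continuous functions $A$, $b$, $C$, with $b$ nonconstant and $b(z_0)=0$, such that*

$$g(d)\,C(v)=A(d)+b(z)\qquad\text{whenever }d=q(z,v).\tag{4}$$

*Up to relabeling, the other equivalent structures are then exactly*

$$\tilde\beta=\beta-b,\qquad\tilde G(d,e)=\mu(d)-A(d)+g(d)e,\qquad\tilde\varepsilon=\phi(\varepsilon)+C(V).\tag{5}$$

**Remark 1.** Equation (4) says that a transformation of the regressor obeys the outcome's own equation, $A(D)=-b(Z)+g(D)C(V)$. For $g\equiv1$ it is the additive relation of Newey, Powell and Vella (1999). The lemma also holds for nonseparable first stages, with the law of $V$ normalized. Its proof uses only that $q$ is $C^1$, that $q_v>0$, and that each $q_z(z,\cdot)$ has finitely many zeros.

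Solving (4) gives the main result.

**Theorem 1.** *Under Assumptions 1–3, a structure is identified unless $G(d,e)=\mu(d)+g(d)\phi(e)$ and one of the following holds for some $\lambda\in\mathbb R$.*

*(E) $h$ is constant and $g(d)\propto e^{\lambda d}$.*

*(P) $D-d_0=h(Z)(V-v_0)$ for constants $d_0$ and $v_0\notin\mathcal V$, and $g(d)\propto|d-d_0|^\lambda$.*

*In cases (E) and (P) it is not identified, and the equivalent structures form a one-parameter family up to relabeling.*

If the average effect is linear, only one member of each family remains.

**Corollary 1.** *Under Assumptions 1–3, restrict all structures to $G(d,e)=\alpha_0+d\alpha_1+g(d)e$ with $E[\varepsilon]=0$. Then $\alpha_1$ is identified except in case (E) with $\lambda=0$ and case (P) with $\lambda=1$. In these two cases its identified set is $\mathbb R$, provided $E[h(Z)/g(D)]<\infty$.*

**Remark 2.** Some restriction on the direct effect is unavoidable when $\mu$ is unrestricted. If $h\equiv1$, then

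$$\mu(D)+g(D)\{\varepsilon+cm(Z)\}=\{\mu(D)+cDg(D)\}+g(D)(\varepsilon-cV).$$

So a direct effect that is itself multiplied by $g(D)$ may be undetectable.

### 3.2 A discrete instrument

**Assumption 4.** $\mathcal Z=\{1,\dots,J\}$ with $J\ge2$, each $p_z:=P[Z=z]$ is positive, and $\mathcal V=\mathbb R$.

Let $\Lambda$ be the additive group generated by the differences $m(z)-m(z')$.

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold, with the pairs $(m(z),h(z))$ distinct. Restrict all structures to the form (3).*

*(a) If $h$ is not constant, the structure is identified.*

*(b) If $h$ is constant and $J=2$, the identified set for $\beta(2)-\beta(1)$ is $\mathbb R$.*

*(c) If $h$ is constant and $J\ge3$, then $\beta$ is identified if and only if there is no $\lambda$ such that*

$$g(d+t)=e^{\lambda t}g(d)\qquad\text{for all }d\in\mathbb R,\ t\in\Lambda.\tag{6}$$

*If in addition $\Lambda$ is dense, the whole structure is identified if and only if $g$ is not proportional to $e^{\lambda d}$ for any $\lambda$.*

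Part (a) is included for completeness. It combines local irrelevance with the iteration argument of Torgovitsky (2015). Parts (b) and (c) settle the case in which no quantiles cross.

Three equally spaced values, as with a genotype, identify the direct effect unless $g(d+a)/g(d)$ is constant, where $a$ is the spacing. Three values whose gaps have an irrational ratio give the same classification as a continuum.

### 3.3 The linear model with no exclusion from location or scale

Consider now

$$Y=D\alpha_1+\beta(Z)+g(D,Z)\varepsilon,\tag{7}$$

where $\beta$ includes the intercept. In place of Assumption 2 we impose the CF condition of AGMM and its second-moment analogue.

**Assumption 5.** $E|Y|<\infty$, $E[\varepsilon]=0$, $E[\varepsilon\mid Z,V]=r(V)$ and $\operatorname{Var}[\varepsilon\mid Z,V]=\sigma^2(V)$. The functions $g$, $r$, $\sigma$ are continuous, and $g,\sigma>0$.

**Theorem 3.** *In the model given by (2) and (7), under Assumptions 1, 4 and 5, $\alpha_1$ is identified if and only if $g(D,Z)/h(Z)$ is not a function of $V$ alone. Otherwise its identified set is $\mathbb R$. If the true $g$ depends only on $D$, identification fails if and only if $h$ is constant and $g(d+t)=g(d)$ for all $d$ and all $t\in\Lambda$.*

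**Remark 3.** The condition is observable. It says that $\operatorname{sd}[Y\mid Z,V]/\operatorname{sd}[D\mid Z]$ varies with $Z$. If $g$ depends only on $Z$, it becomes the variance-ratio condition of Klein and Vella (2010), who work under a weaker constant-correlation assumption. If $g$ is a nonconstant positive polynomial in $D$, any binary instrument that moves $m$ or $h$ identifies $\alpha_1$, whatever its direct effect.

## 4 Illustrative examples

### 4.1 Linear skedastic functions

Add a direct effect to Example 1 of AGMM:

$$Y=D\alpha_1+\beta(Z)+(1+\delta D)\varepsilon,\qquad D=Z\pi_1+(1+\gamma Z)V.$$

Let Assumptions 1–3 hold with $E[\varepsilon]=0$, and with supports that keep both scale functions bounded away from zero. When $\beta\equiv0$, AGMM find that the 2SLS bias is $\delta\gamma E[V\varepsilon]/\pi_1$.

The first exception in Corollary 1 is $\gamma=\delta=0$. The second is $\delta\ne0$ with $1+\delta D=(1+\gamma Z)(1+\delta V)$. Hence, for a researcher who knows neither $\beta$ nor the form of $g$,

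$$\alpha_1\text{ is identified}\iff\gamma\ne\delta\pi_1.$$

### 4.2 Heterogeneous returns to education

In the schooling model of AGMM (Section 4.1), wages are quadratic in schooling $D$ with error $D\varepsilon$. A cost shifter $Z$ produces a linear, homoskedastic first stage. Suppose that $Z$ also changes the wage level by $\beta(Z)$, as distance to college might. This leaves the optimal choice of schooling unchanged.

Let schooling be positive and let Assumptions 1–3 hold. The skedastic function $g(d)=d$ is not exponential, and the first stage is not of type (P). By Theorem 1, the wage–schooling profile and $\beta$ are both identified, without using the quadratic form.

## 5 Estimation and inference

We estimate $\theta=(\alpha_1,\beta(1),\dots,\beta(J))^\top$ in model (7).

### 5.1 A closed-form estimator

Let $M_z(d)$ and $S_z(d)$ be the mean and standard deviation of $Y$ given $D=d$ and $Z=z$. Let $x_z(d)=(d,\iota_z^\top)^\top$, where $\iota_z$ is the $z$th unit vector. At $d=q(z,v)$, define

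$$y_z(v)=\frac{M_z(d)}{S_z(d)},\qquad R_z(v)=\frac{x_z(d)}{S_z(d)},\qquad\dot R_z(v)=R_z(v)-\frac1J\sum_jR_j(v).$$

With $\rho=r/\sigma$, Assumption 5 gives $y_z(v)=R_z(v)^\top\theta+\rho(v)$. We partial out $\rho$, as in Robinson (1988). For a continuous, compactly supported weight $\omega\ge0$,

$$H\theta=\sum_z\int\omega\,\dot R_z\,y_z\,dv,\qquad H:=\sum_z\int\omega\,\dot R_z\dot R_z^\top\,dv.\tag{8}$$

**Lemma 2.** *Under Assumptions 1, 4 and 5, suppose $g(q(z,v),z)$ is not the product of a function of $z$ and a function of $v$. Then there is $L<\infty$ such that $H$ is nonsingular whenever $\omega>0$ on $[-L,L]$.*

In the excluded product case, the factor in $V$ can be absorbed into $\varepsilon$. The heteroskedasticity is then exogenous, as in Klein and Vella (2010).

Estimation has two steps.

1. Let $\hat m_z$ and $\hat h_z$ be the sample mean and standard deviation of $D$ in cell $z$. Obtain $\hat M_z$ and $\hat S_z$ from Nadaraya–Watson regressions of $Y$ and $Y^2$ on $D$ in that cell.
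2. Evaluate these at $\hat q_z(v)=\hat m_z+\hat h_zv$, and let $\hat\theta$ solve the sample version of (8).

**Assumption 6.** (i) The data are i.i.d., $V$ has a density $f$, and $E[V^4]<\infty$. (ii) $\omega$ is $C^1$ and supported in a compact interval $I$, and $H$ is nonsingular. (iii) On a neighborhood of $I$, $f$ is positive, the functions $f$, $M_z(q(z,\cdot))$ and $S_z(q(z,\cdot))$ are $C^2$, and $E[Y^8\mid Z,V=v]$ is bounded. (iv) The kernel $k$ is a smooth symmetric density with compact support, and the bandwidth is $\ell\asymp n^{-1/3}$.

### 5.2 Inference

Let $\xi=(Y-M_Z(D))/S_Z(D)$ and

$$\psi=\frac{H^{-1}}{p_Z}\left\{\frac{\omega(V)\dot R_Z(V)}{f(V)}\Big[\xi-\rho(V)\frac{\xi^2-1}{2}\Big]+\int\omega(v)\dot R_Z(v)\rho'(v)\Big[V+v\frac{V^2-1}{2}\Big]dv\right\}.$$

Let $\hat\psi_i$ be the plug-in version. It uses the within-cell kernel estimate of $f$, the estimate $\hat\rho=J^{-1}\sum_z(\hat y_z-\hat R_z^\top\hat\theta)$, and the difference quotient of $\hat\rho$ with step $n^{-1/4}$ in place of $\rho'$.

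**Theorem 4.** *Under Assumptions 1 and 4–6,*

$$\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\psi_i+o_p(1)\overset{d}{\to}\mathcal N(0,\Omega),\qquad\Omega=E[\psi\psi^\top],$$

*and $n^{-1}\sum_i\hat\psi_i\hat\psi_i^\top\overset{p}{\to}\Omega$.*

The hypothesis $\beta(1)=\dots=\beta(J)$ of no average direct effect can therefore be tested, even with one binary instrument. Under this hypothesis the Wald statistic has a $\chi^2_{J-1}$ limit, provided the contrasts have a nonsingular limiting variance.

## 6 Conclusion

With a scalar outcome error and a continuous instrument, an additive direct effect defeats identification only when the skedastic function is matched to the first stage. The homoskedastic linear model is one such match. Outside the two matched families, the direct effect can be learned from the data.

The results require an exogenous instrument and do not cover discrete regressors. The limit theory is pointwise, and identification should be expected to be weak near the exceptional cases.

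## Appendix

Write $\tau_t(y)=y+t$. Products of maps denote composition.

### A.1 Proof of Lemma 1

If (i) and (ii) hold, then (5) satisfies Assumption 2, gives the same $Y$, and has $\tilde\beta\ne\beta$. So the structure is not identified.

For the converse, let $(\tilde\beta,\tilde G,\tilde F)$ be any equivalent structure. Put $b=\beta-\tilde\beta$ and $K_v=\tilde F_v^{-1}F_v$, so that $K_v(e)$ is jointly continuous. The distribution function of $Y$ given $(Z,V)=(z,v)$ is $F_vG_d^{-1}\tau_{-\beta(z)}$, with $d=q(z,v)$. The two structures give the same function for almost every $(z,v)$, and hence for every $(z,v)$ by continuity. Therefore

$$K_v=\tilde G_d^{-1}\,\tau_{b(z)}\,G_d\qquad\text{whenever }d=q(z,v).\tag{A.1}$$

If $b\equiv0$ and $K_v$ does not depend on $v$, the second structure is a relabeling. Suppose it is not a relabeling.

*Step 1: neither $b$ nor $v\mapsto K_v$ is constant on any open interval.* Call $(z,v)$ *regular* if $q_z(z,v)\ne0$. For each $z$, all but finitely many $v$ are regular. Near a regular point, the level curve of $q$ is the graph of a local diffeomorphism between $z$ and $v$. By (A.1), $b$ is constant near $z$ if and only if $K$ is constant near $v$.

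If $b$ is constant near some $z$, then $K$ is locally constant off a finite set, and so is constant by continuity. If $K$ is constant on an open interval, every $z$ has a regular partner in that interval, and so $b\equiv0$. Either case gives a relabeling.

*Step 2: every $d\in\mathcal D$ and every $v\in\mathcal V$ occurs at a regular point.* Level curves of $q$ are locally graphs over $z$ with slope $-q_z/q_v$. If the claim failed for some $d$ or some $v$, there would be an open interval of $z$ along which both $d$ and $v$ stay fixed. By (A.1), $b$ would be constant there, contradicting Step 1.

*Step 3: the outcome has location–scale form.* Define the group $\Gamma_d=\{G_d^{-1}\tau_tG_d:t\in\mathbb R\}$. Let $(z_1,v_1)$ be regular and let $d_1=q(z_1,v_1)$. The implicit function theorem gives open intervals $N\ni d_1$ and $N'\ni v_1$, and a continuous $\zeta$ on $N\times N'$, with $q(\zeta(d,v),v)=d$. By (A.1),

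$$K_{v_1}^{-1}K_v=G_d^{-1}\tau_{t(d,v)}G_d,\qquad t(d,v)=b(\zeta(d,v))-b(\zeta(d,v_1)).\tag{A.2}$$

For each $d\in N$, the function $t(d,\cdot)$ is continuous and, by Step 1, nonconstant. Its range is a nondegenerate interval, which generates the additive group $\mathbb R$. Hence $\Gamma_d$ is the group generated by $\{K_{v_1}^{-1}K_v:v\in N'\}$, which does not depend on $d\in N$. By Step 2 and the connectedness of $\mathcal D$, all the $\Gamma_d$ equal one group $\Gamma$.

Fix $d_*$, and put $\phi=G_{d_*}$ and $L_d=G_d\phi^{-1}$. Since $\Gamma_d=\Gamma_{d_*}$, each $L_d\tau_tL_d^{-1}$ is a translation. That is, $L_d(y+t)-L_d(y)$ does not depend on $y$. A continuous increasing function with this property is affine with positive slope. So $L_d(y)=\mu(d)+g(d)y$, which is (i). The functions $\mu$ and $g$ inherit continuity from $G$.

*Step 4: equation (4).* By (A.2) and Step 2, the coset $K_v\Gamma$ is locally constant in $v$, hence constant. Thus $K_v=\kappa\,\tau_{C(v)}\,\phi$ for a fixed increasing bijection $\kappa$ and a continuous $C$. Substituting in (A.1),

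$$\tilde G_d(\kappa(s))=\mu(d)+b(z)-g(d)C(v)+g(d)s\qquad\text{for all }s.$$

Setting $s=0$ gives (4) with $A(d)=\mu(d)-\tilde G_d(\kappa(0))$. The same display, together with $\tilde F_vK_v=F_v$, shows that the second structure is (5) relabeled by $\kappa$. ∎

### A.2 Proof of Theorem 1

Suppose (4) holds with $b$ nonconstant.

*Step 1: smoothness.* Fix $z_1$ and a smooth nonzero $\chi\ge0$ with compact support in $q(z_1,\mathcal V)$. Multiply (4) by $\chi(d)/g(d)$ and integrate over $d$. For $z$ near $z_1$,

$$b(z)\int\frac{\chi}{g}+\int\frac{\chi A}{g}=h(z)\int\chi\big(m(z)+h(z)v\big)C(v)\,dv.$$

The right side is $C^3$ in $z$, so $b$ is $C^3$.

Every $v_1$ occurs at a regular point, since otherwise (4) would make $b$ constant. Near $v_1$ we have $C(v)=\{A(d_1)+b(\zeta(d_1,v))\}/g(d_1)$, with $\zeta$ as in Section A.1. Since $\zeta$ is now $C^3$, so is $C$.

Differentiating (4) in $z$ at fixed $d$ gives

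$$h(z)b'(z)=-g(q(z,v))\,C'(v)\,q_z(z,v),\qquad q_z=m'+h'v.\tag{A.3}$$

Choosing $z$ with $b'(z)\ne0$ shows that $C'$ never vanishes. Choosing a regular $v$ for each $z$ then shows that $b'$ never vanishes. Hence $q_z$ never vanishes. Solving (A.3) for $g$ shows that $u:=\log g$ is $C^2$.

*Step 2: a differential equation.* By (A.3), $u(q)+\log|q_z|$ is a function of $z$ plus a function of $v$. Its derivative in $v$ is $hu'(q)+h'/q_z$, which therefore does not depend on $z$. Differentiating this in $z$ and multiplying by $q_z^2$ gives

$$h\,q_z^3\,u''(d)+h'\,q_z^2\,u'(d)=h'm''-h''m'=:\Delta(z).\tag{A.4}$$

If $h'\equiv0$, then $u''\equiv0$, which is case (E).

*Step 3: nonconstant $h$.* Where $h'\ne0$, put $s(z)=m-hm'/h'$. Then $hq_z=h'(d-s)$ and $s'=-h\Delta/(h')^2$. Equation (A.4) becomes

$$P_d(s(z))=\frac{h^2\Delta}{(h')^3}(z),\qquad P_d(s):=(d-s)^3u''(d)+(d-s)^2u'(d).\tag{A.5}$$

Suppose $h'(z_1)\neq0$ and $\Delta(z_1)\ne0$. Pick $d_1\ne d_2$ that lie in $q(z,\mathcal V)$ for all $z$ near $z_1$. Since $s'(z_1)\neq0$, the polynomials $P_{d_1}$ and $P_{d_2}$ agree on an interval, and so are equal. Their common value has degree at most three and has double roots at both $d_1$ and $d_2$. It is therefore zero, which contradicts (A.5).

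Hence $\Delta=0$ wherever $h'\ne0$. On a connected component of $\{h'\neq0\}$, this means $m'=-v_0h'$ for a constant $v_0$. At an endpoint of the component inside $\mathcal Z$, both $h'$ and $m'$ would vanish, contrary to Assumption 3. So the component is all of $\mathcal Z$, and $m=d_0-v_0h$ for some $d_0$.

Since $q_z=h'(v-v_0)$ never vanishes, $v_0\notin\mathcal V$. Finally, $s\equiv d_0$, and (A.5) gives $(d-d_0)u''+u'=0$. Thus $g\propto|d-d_0|^\lambda$, which is case (P).

*Step 4: the equivalent structures.* In both cases $T(D)=B(Z)+W$ and, after rescaling, $g=e^{\lambda T}$. Here

$$(T,B,W)=(d,\ m,\ hV)\ \text{ in (E)},\qquad(T,B,W)=(\log|d-d_0|,\ \log h,\ \log|V-v_0|)\ \text{ in (P)}.$$

In these coordinates, (A.3) reads $db/dB=-e^{\lambda B}e^{\lambda W}dC/dW$. Hence $dC/dW\propto e^{-\lambda W}$. Adding a constant to $C$ only relabels (5). So, with $B_0=B(z_0)$, the solutions of (4) reduce to

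$$\begin{aligned}\lambda\ne0:&\quad C=ce^{-\lambda W},&&b=c(e^{\lambda B}-e^{\lambda B_0}),&&A=ce^{\lambda B_0};\\ \lambda=0:&\quad C=cW,&&b=-c(B-B_0),&&A=c(T-B_0).\end{aligned}\tag{A.6}$$

These satisfy (4) for every $c\in\mathbb R$, and distinct $c$ give distinct $b$. Lemma 1 completes the proof. ∎

### A.3 Proof of Corollary 1

By Theorem 1, only (E) and (P) need attention, and we may take $\phi$ to be the identity. Since $\tilde G_d$ is affine, so is the map $\kappa$ of Section A.1. Hence $C(V)$ is integrable. Taking expectations in (5) at fixed $d$ gives

$$(\tilde\alpha_0-\alpha_0)+(\tilde\alpha_1-\alpha_1)d=g(d)E[C(V)]-A(d).$$

By (A.6), up to an additive constant, the right side is $cE[e^{-\lambda W}]g(d)$ if $\lambda\ne0$ and $-cT(d)$ if $\lambda=0$. For $c\ne0$ this is affine only in (E) with $\lambda=0$ and in (P) with $\lambda=1$.

In those two cases $C(V)$ is a multiple of $V$ or of $h(Z)/g(D)$, and so is integrable. Centering $\tilde\varepsilon$ gives an admissible structure for every $c$, and its slope ranges over $\mathbb R$. ∎

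### A.4 Proof of Theorem 2

We use the following case of the theorem of Deny (1960); see also Ramachandran and Lau (1991).

> Let $a_1,a_2>0$ and $0<p<1$. Suppose $w\ge0$ is continuous on $\mathbb R$ and $w(x)=pw(x+a_1)+(1-p)w(x-a_2)$ for all $x$. Then $w(x)=\sum_\eta w_\eta(x)e^{\eta x}$, where the sum runs over the real roots of $pe^{\eta a_1}+(1-p)e^{-\eta a_2}=1$. Each $w_\eta$ is continuous and nonnegative, and has periods $a_1$ and $a_2$.

Equation (A.1) holds as before. Both structures have the form (3), so $K_v$ is affine. Let $-C(v)$ be its zero. Evaluating (A.1) there gives (4) with $A=\mu-\tilde\mu$. Conversely, every continuous solution of (4) with $b(z_0)=0$ gives an equivalent structure through (5). That normalization can always be met by moving a constant from $b$ to $A$.

*(a)* If $h(z)<h(z')$, there is $v^*$ with $q(z,v^*)=q(z',v^*)$, and (A.1) gives $b(z)=b(z')$. Two values with equal $h$ can both be compared with a third, so $b\equiv0$.

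Now (A.1) gives $K_v=K_{\Phi(v)}$, where $\Phi(v)=\{q(z,v)-m(z')\}/h(z')$. This map is a contraction with fixed point $v^*$. Iterating and using continuity, $K_v=K_{v^*}$ for all $v$.

For the other parts, $h$ is constant. Order the values so that $m(1)<\dots<m(J)$, and put $\bar C(x)=C(x/h)$. Eliminating $A$, equation (4) is equivalent to

$$\bar C(d-m(z))-\bar C(d-m(z'))=\frac{b(z)-b(z')}{g(d)}\qquad\text{for all }d,z,z'.\tag{A.7}$$

*(b)* Let $a=m(2)-m(1)$ and fix any $s=b(1)-b(2)$. Then (A.7) is the recursion $\bar C(x+a)=\bar C(x)+s/g(x+m(2))$. Choose a continuous $\bar C$ on $[0,a]$ that satisfies it at $x=0$. The recursion extends $\bar C$ continuously to $\mathbb R$.

*(c)* Take three consecutive values $z-1,z,z+1$ and put

$$a_1=m(z)-m(z-1),\qquad a_2=m(z+1)-m(z),$$

$$s_1=b(z-1)-b(z),\qquad s_2=b(z)-b(z+1).$$

With $w(x)=1/g(x+m(z))>0$, equation (A.7) gives

$$\bar C(x+a_1)-\bar C(x)=s_1w(x),\qquad\bar C(x)-\bar C(x-a_2)=s_2w(x).$$

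Let $\mathcal C$ be an antiderivative of $\bar C$. Both $s_2\int_x^{x+a_1}w$ and $s_1\int_{x-a_2}^xw$ equal

$$\mathcal C(x+a_1)-\mathcal C(x)-\mathcal C(x+a_1-a_2)+\mathcal C(x-a_2).$$

Hence

$$\mathcal Lw(x):=s_2\int_x^{x+a_1}w-s_1\int_{x-a_2}^xw=0.\tag{A.8}$$

Since $w>0$, either $s_1=s_2=0$ or $s_1s_2>0$. Suppose $b$ is nonconstant. Then the second alternative holds for every consecutive triple. Differentiating (A.8) gives Deny's equation with $p=s_2/(s_1+s_2)$.

The function $pe^{\eta a_1}+(1-p)e^{-\eta a_2}$ is strictly convex and diverges as $\eta\to\pm\infty$. It equals one at $\eta=0$, where its slope is proportional to $s_2a_1-s_1a_2$. If this slope is zero, the only root is $\eta=0$, and $w$ has periods $a_1$ and $a_2$.

Otherwise there is exactly one more root $\eta\neq0$, and $w=w_0+w_\eta e^{\eta x}$. By periodicity, $\mathcal Lw_0$ is the constant $(s_2a_1-s_1a_2)\bar w_0$, where $\bar w_0$ is the average of $w_0$ over a period. By (A.8), $\mathcal L(w_\eta e^{\eta x})$ is also constant. But shifting $x$ by $a_1$ multiplies it by $e^{\eta a_1}\ne1$, so it is zero. Thus $\bar w_0=0$, and $w_0\equiv0$ because $w_0\ge0$.

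In either case, $w(x+a_j)=e^{\eta a_j}w(x)$ for $j=1,2$ and a single $\eta$. Adjacent triples share a gap, so they have the same $\eta$. The gaps generate $\Lambda$, which gives (6) with $\lambda=-\eta$.

Conversely, suppose (6) holds.

- If $\lambda\ne0$, take $\bar C(x)=1/g(x+m(1))$. Then $g(d)\bar C(d-m(z))=e^{\lambda(m(z)-m(1))}$.
- If $\lambda=0$, take $\bar C(x)=x/g(x+m(1))$. Then $g(d)\bar C(d-m(z))=d-m(z)$.

Both solve (4) with nonconstant $b$.

Finally, let $\Lambda$ be dense. By continuity, (6) means $g\propto e^{\lambda d}$. If (6) fails for every $\lambda$, then $b\equiv0$, and (A.1) gives $K_{v+t/h}=K_v$ for all $t\in\Lambda$. By continuity, $K_v$ does not depend on $v$. ∎

### A.5 Proofs of Theorem 3 and Lemma 2

Let $S(z,v)=g(q(z,v),z)\sigma(v)$. This is the conditional standard deviation of $Y$, so it is identified. The conditional mean is $q(z,v)\alpha_1+\beta(z)+S(z,v)\rho(v)$. Subtracting the means of two equivalent models gives

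$$c_0\,q(z,v)+c_z=S(z,v)\,C(v)\qquad\text{for all }z,v,\tag{A.9}$$

where $c_0=\alpha_1-\tilde\alpha_1$, $c_z=\beta(z)-\tilde\beta(z)$ and $C=\tilde\rho-\rho$.

Suppose $c_0\ne0$. For each $z$, the left side is affine in $v$ with slope $c_0h(z)$, so it has exactly one zero. Since $S>0$, this is the unique zero $v_0$ of $C$, and it is the same for all $z$. Therefore $S(z,v)/h(z)=c_0(v-v_0)/C(v)$ for $v\ne v_0$. By continuity, $g/h$ is a function of $v$ alone.

Conversely, let $g(D,Z)=h(Z)\kappa(V)$. Put $\nu=E[\kappa(V)\varepsilon]$, which is finite because $E|Y|<\infty$. For any $c$,

$$Y=D(\alpha_1+c)+\{\beta(Z)-cm(Z)+\nu h(Z)\}+h(Z)\{\kappa(V)\varepsilon-cV-\nu\}.$$

This representation satisfies Assumption 5, so the identified set is $\mathbb R$.

Now let $g$ depend only on $D$, with $g/h$ a function of $v$. If $h(z)\ne h(z')$, evaluating at the crossing point $d^*$ of $q(z,\cdot)$ and $q(z',\cdot)$ gives $g(d^*)/h(z)=g(d^*)/h(z')$. This is impossible, so $h$ is constant. For constant $h$, the condition says that $g(m(z)+hv)$ does not depend on $z$, which is the stated periodicity. This proves Theorem 3.

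For Lemma 2, let $\mathcal N_L$ be the space of vectors $c=(c_0,\dots,c_J)^\top$ such that $c^\top R_z(v)$ does not depend on $z$ for $|v|\le L$. It contains the kernel of $H$ when $\omega>0$ on $[-L,L]$.

A vector in every $\mathcal N_L$ satisfies (A.9) for some $C$. If $c_0\ne0$, the argument above makes $S$ a product. If $c_0=0$ and some $c_z\ne0$, then $C$ never vanishes and $S(z,v)=c_z/C(v)$, again a product. Hence $\bigcap_L\mathcal N_L=\{0\}$. These spaces are nested and finite-dimensional, so one of them is $\{0\}$. ∎

### A.6 Proof of Theorem 4

Write $\mathbb P_n$ for the sample average, $1_z=1\{Z=z\}$, $k_\ell=k(\cdot/\ell)/\ell$, and $\delta_n=n^{-1/3}\sqrt{\log n}$. For $j=0,1,2$, let

$$\hat Q_{jz}(d)=\mathbb P_n[1_zY^jk_\ell(D-d)],\qquad Q_{jz}(d)=\frac{p_zf(v)}{h(z)}E[Y^j\mid D=d,Z=z],$$

where $d=q(z,v)$.

We use the following uniform rate (Newey, 1994, Lemma B.1). Suppose $E[U^4]<\infty$, the product of $E[U^4\mid D=d]$ and the density of $D$ is bounded, and $n^{1/2}\ell/\log n\to\infty$. Then $\mathbb P_n[Uk_\ell(D-d)]$ differs from its mean by $O_p(\sqrt{\log n/(n\ell)})$, uniformly on compact sets.

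Apply this to $U=1_zY^j$, set to zero for $V$ outside a neighborhood of $I$. The bias is $O(\ell^2)=o(n^{-1/2})$. Thus $\hat Q_{jz}-Q_{jz}=O_p(\delta_n)$ uniformly on $q(z,I')$, for a compact neighborhood $I'$ of $I$. Also,

$$\frac{\hat q_z(v)-q(z,v)}{h(z)}=\mathbb P_n\Big[\frac{1_z}{p_z}\Big(V+v\frac{V^2-1}2\Big)\Big]+o_p(n^{-1/2})\tag{A.10}$$

uniformly on $I'$. It follows that the estimates of $y_z$, $R_z$ and $\dot R_z$ have uniform error $O_p(\delta_n)$ near $I$, and that $\hat H\overset p\to H$.

*Expansion.* Put $\rho_z(d)=\{M_z(d)-x_z(d)^\top\theta\}/S_z(d)$, so that $\rho_z(q(z,v))=\rho(v)$. Define $\hat\rho_z$ in the same way from $\hat M_z$ and $\hat S_z$, at the true $\theta$. The estimated centered regressors sum to zero over $z$, so

$$\hat H(\hat\theta-\theta)=\sum_z\int\omega\,\hat{\dot R}_z\,\{\hat\rho_z(\hat q_z(v))-\rho(v)\}\,dv.$$

The term in braces is $O_p(\delta_n)$. Replacing $\hat{\dot R}_z$ by $\dot R_z$ therefore costs $O_p(\delta_n^2)=o_p(n^{-1/2})$. Split the term in braces as

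$$\{\rho_z(\hat q_z(v))-\rho(v)\}+(\hat\rho_z-\rho_z)(\hat q_z(v)).$$

A Taylor expansion and (A.10) show that the first part contributes the integral term of $\psi$.

In the second part, change variables to $d=\hat q_z(v)$. Since $\omega\dot R_z$ is Lipschitz, replacing $(\hat m_z,\hat h_z)$ by their true values in the resulting weight costs $O_p(n^{-1/2}\delta_n)$.

Next, $\rho_z(d)$ is a smooth function of $(Q_{0z},Q_{1z},Q_{2z})(d)$. Let $c_{jz}(d)$ be its partial derivatives. Then

$$\hat\rho_z-\rho_z=\sum_jc_{jz}(\hat Q_{jz}-Q_{jz})+O_p(\delta_n^2).$$

In the direction $(1,y,y^2)$, the derivatives of $M_z$ and $S_z^2$ are $(y-M_z)/Q_{0z}$ and $\{(y-M_z)^2-S_z^2\}/Q_{0z}$. Hence

$$\sum_jc_{jz}(d)y^j=\frac{\xi-\rho(v)(\xi^2-1)/2}{Q_{0z}(d)},\qquad\xi=\frac{y-M_z(d)}{S_z(d)}.\tag{A.11}$$

Let $\varphi_{jz}(d)=\omega(v)\dot R_z(v)c_{jz}(d)/h(z)$, which is continuous with compact support. Then

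$$\int\varphi_{jz}(\hat Q_{jz}-Q_{jz})=(\mathbb P_n-E)\big[1_zY^j(\varphi_{jz}*k_\ell)(D)\big]+O(\ell^2).$$

The convolution converges uniformly to $\varphi_{jz}$ and is eventually supported in $q(z,I')$. By Chebyshev's inequality, it can be replaced by $\varphi_{jz}$ at a cost of $o_p(n^{-1/2})$. Summing over $j$ and $z$ and using (A.11) gives the first term of $\psi$.

Both terms of $\psi$ have mean zero and finite variance, so the central limit theorem applies.

*Variance.* The estimate $\hat\rho$ has uniform error $O_p(\delta_n)$ near $I$. Since $n^{1/4}\delta_n\to0$, its difference quotient is uniformly consistent for $\rho'$ on $I$. All other estimated functions in $\hat\psi_i$ are uniformly consistent near $I$, with denominators bounded away from zero. Therefore

$$\|\hat\psi_i-\psi_i\|\le o_p(1)\,\big(1+V_i^2+Y_i^21\{V_i\in I'\}\big),$$

where the $o_p(1)$ factor does not depend on $i$. The second factor is square integrable, so $\mathbb P_n\|\hat\psi-\psi\|^2=o_p(1)$. The Cauchy–Schwarz inequality and the law of large numbers complete the proof. ∎

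## References

Abrevaya, J. and H. Xu (2023). Estimation of treatment effects under endogenous heteroskedasticity. *Journal of Econometrics*.

Alejo, J., A. F. Galvao, J. Martinez-Iriarte and G. Montes-Rojas (2024). Endogenous heteroskedasticity in linear models. arXiv:2412.02767.

Deny, J. (1960). Sur l'équation de convolution $\mu=\mu*\sigma$. *Séminaire Brelot–Choquet–Deny, Théorie du potentiel* 4.

D'Haultfœuille, X. and P. Février (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica* 83, 1199–1210.

D'Haultfœuille, X., S. Hoderlein and Y. Sasaki (2024). Testing and relaxing the exclusion restriction in the control function approach. *Journal of Econometrics*.

Escanciano, J. C., D. Jacho-Chávez and A. Lewbel (2016). Identification and estimation of semiparametric two-step models. *Quantitative Economics* 7.

Florens, J. P., J. J. Heckman, C. Meghir and E. Vytlacil (2008). Identification of treatment effects using control functions in models with continuous, endogenous treatment and heterogeneous effects. *Econometrica* 76, 1191–1206.

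Gao, W. Y. and R. Wang (2023). IV regressions without exclusion restrictions. arXiv:2304.00626.

Harvey, A. C. (1976). Estimating regression models with multiplicative heteroscedasticity. *Econometrica* 44.

Klein, R. and F. Vella (2010). Estimating a class of triangular simultaneous equations models without exclusion restrictions. *Journal of Econometrics* 154, 154–164.

Kolesár, M. and M. Plagborg-Møller (2024). Dynamic causal effects in a nonlinear world: the good, the bad, and the ugly. arXiv:2411.10415.

Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *Journal of Business & Economic Statistics* 30.

Liu, Z., T. Ye, B. Sun, M. Schooling and E. Tchetgen Tchetgen (2023). Mendelian randomization mixed-scale treatment effect robust identification and estimation for causal inference. *Biometrics*; arXiv:2009.14484.

Newey, W. K. (1994). Kernel estimation of partial means and a general variance estimator. *Econometric Theory* 10.

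Newey, W. K., J. L. Powell and F. Vella (1999). Nonparametric estimation of triangular simultaneous equations models. *Econometrica* 67.

Park, R. E. (1966). Estimation with heteroscedastic error terms. *Econometrica* 34.

Ramachandran, B. and K.-S. Lau (1991). *Functional Equations in Probability Theory*. Academic Press.

Rigobon, R. (2003). Identification through heteroskedasticity. *Review of Economics and Statistics* 85.

Robinson, P. M. (1988). Root-N-consistent semiparametric regression. *Econometrica* 56.

Tian, X. and N. Zhi (2026). Identification via distributional shifts without exclusion restrictions. arXiv:2609.13026.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. *Econometrica* 83, 1185–1197.
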